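# Optimal Correlation Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weak correlator is a regression algorithm whose output has correlation at least $\rho$ with the regression function, under every input distribution on which that function is not nearly constant. Kalai showed that such an algorithm can be boosted to squared error $\epsilon$, and raised the question of finding better boosters that resemble AdaBoost. We determine the cost of this task up to a constant factor: $\Theta(\rho^{-3}\epsilon^{-1/2})$ calls to the weak correlator are necessary and sufficient. Thus AdaBoost's bound of $O(\rho^{-2}\log(1/\epsilon))$ is unattainable for regression in both parameters. The lower bound is unconditional and covers boosters that reweight, relabel and combine in arbitrary ways. For estimating the probabilities of $k+1$ classes, the answer is $\Theta_k(\rho^{-k-2}\epsilon^{-k/2})$.

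We also locate the transition between the quadratic and the cubic cost. For classification with random label noise of rate $\eta$, we give a variant of AdaBoost that makes $O(\rho^{-2}(1-2\eta)^{-1}\log^2(1/\epsilon))$ calls. At fixed accuracy and $\eta\ge1/3$, the better of our two boosters is optimal. The lower bounds come from showing that every booster must carry out a controlled diffusion, of the kind that limits the overhang of a stack of bricks.

## 1 Introduction

Boosting turns an algorithm that predicts slightly better than chance into one that predicts almost perfectly (Schapire, 1990). For noiseless binary classification, its cost has long been known. If the weak learner has advantage $\gamma$, then $\Theta(\gamma^{-2}\log(1/\epsilon))$ calls are necessary and sufficient to reach error $\epsilon$ (Freund, 1995), and AdaBoost attains this bound (Freund and Schapire, 1997).

We ask the same question for regression. Let $(X,Y)$ be random variables with $X\in\mathcal X$ and $Y\in\mathcal Y\subseteq[0,1]^k$. The target and the error of a predictor $H$ are
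$$f(x)=\mathbf E[Y\mid X=x],\qquad \xi(H)=\mathbf E\|H(X)-f(X)\|^2 .$$
Ordinary regression is the case $k=1$. When $\mathcal Y=\{0,e_1,\dots,e_k\}$, the task is to estimate the probabilities of $k+1$ classes.

Kalai (2004, 2005) proved a boosting theorem for $k=1$ in the course of giving an efficient estimator for generalized additive models. Its assumption is a $(\rho,\nu)$-*weak correlator*: an algorithm that achieves correlation $\rho$ with $f$ under every input distribution on which $f$ has variance at least $\nu$. His booster builds a regression graph with $\tilde O(\rho^{-3}\epsilon^{-3/2})$ calls. He expected that it could be improved, as Schapire's first booster had been, to something less discrete and closer to AdaBoost. Our main theorem says how much improvement is possible. Formal definitions are in Section 2.

**Theorem 1.** *Fix $k\ge1$.*

*(a) Let $\rho,\epsilon\in(0,1]$. Given a $(\rho,\epsilon/12)$-weak correlator for a family containing $f$, the booster of Section 3 outputs $H$ with $\xi(H)\le\epsilon$, with probability at least $3/4$. It runs in polynomial time and makes at most*
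$$\frac{8}{\rho^2}\left(\frac{8\sqrt k}{\rho\sqrt\epsilon}\right)^{k}$$
*calls, in $O(\rho^{-2}\log(2k/\epsilon))$ parallel rounds.*

*(b) There is an $\alpha_k>0$ such that, for all $\rho,\epsilon\in(0,\alpha_k]$ and all $\nu>0$, no booster for $(\rho,\nu)$-weak correlators can guarantee $\xi(H)\le\epsilon$, even with probability $1/10$, using at most $\alpha_k\,\rho^{-k-2}\epsilon^{-k/2}$ calls. This holds for $\mathcal Y=\{0,e_1,\dots,e_k\}$. For $k=1$ it holds for families closed under all nondecreasing link functions.*

For ordinary regression, the optimal number of calls is therefore $\Theta(\rho^{-3}\epsilon^{-1/2})$. A factor of $1/\epsilon$ can be saved over Kalai's bound, but the cubic dependence on $1/\rho$ belongs to the problem itself. The exponent also grows with $k$, so no booster for class probabilities is polynomial in the number of classes, $1/\rho$ and $1/\epsilon$ together.

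### 1.1 Boosting with classification noise

Classification with random noise lies between noiseless classification and regression. Here the label is the value of a binary concept $c\in\mathcal C$, flipped with a known probability $\eta<1/2$. Let $\beta=1-2\eta$. Let $\mathcal F_{\mathcal C}$ be the family of regression functions obtained from all concepts in $\mathcal C$ and all noise rates. A weak correlator for $\mathcal F_{\mathcal C}$ is a noise-tolerant weak learner.

**Theorem 2.** *(a) Given a $(\rho,\beta^2\epsilon^2/2000)$-weak correlator for $\mathcal F_{\mathcal C}$, there is a polynomial-time booster that, with probability at least $3/4$, finds $H$ with $\mathbf P[H(X)\ne c(X)]\le\epsilon$. Its number of calls is*
$$O\!\left(\min\left\{\frac{\log^2(2/\epsilon)}{\rho^2\beta},\ \frac1{\rho^3\sqrt\epsilon}\right\}\right).$$

*(b) For $\beta\le1/3$, $\nu>0$ and $\rho$ below an absolute constant, every booster for $(\rho,\nu)$-weak correlators that guarantees error $1/50$ with probability $3/4$ needs $\Omega(\rho^{-2}\min\{1/\beta,1/\rho\})$ calls.*

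So at any fixed noise rate, AdaBoost's dependence on $\rho$ can be attained. As the labels become noisier, the cost rises until it reaches the cubic cost of regression.

### 1.2 Related work

The idea of merging nodes with similar predictions is due to Mansour and McAllester (2002). Kalai and Servedio (2005) and Long and Servedio (2005) used it to boost with classification noise, under closely related definitions of a weak learner. The bounds we know for these branching-program boosters are cubic or worse in the inverse advantage. Globus-Harris et al. (2023) boost regression by rounding the current predictor and running a learner on each of its level sets. The algorithm in Theorem 1(a) follows their scheme, with a grid that is shifted at random and gradually refined.

Gradient boosting (Friedman, 2001) fits residuals, and versions of it converge at AdaBoost's rate (Duffy and Helmbold, 2002). Noarov and Roth (2026) give recent online boosting guarantees for squared loss. Methods that fit residuals need more than a weak correlator, since a residual usually lies outside the family being learned. Similarly, the booster of Diakonikolas et al. (2021) needs a weak learner that tolerates Massart noise. In noiseless classification, Freund's bound can be beaten when the weak hypotheses or the target class have additional structure (Alon et al., 2021; Prairie and Tan, 2026). We know of no earlier lower bound for correlation boosting that exceeds the one for classification.

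Lemma 1 below is a version of the energy argument that Paterson et al. (2009) used to bound the overhang of a stack of bricks, and that Florescu, Peres and Rácz (2018) extended to higher-dimensional lattices. Our contribution to the lower bound is the reduction of arbitrary boosters to that problem. The algorithm in Theorem 2(a) uses real-valued updates as in Schapire and Singer (1999), and the standard unbiased correction for label noise (see Natarajan et al., 2013).

## 2 Weak correlators and stacks of bricks

For random vectors, write $\mathrm{cov}(A,B)=\mathbf E\langle A-\mathbf EA,B-\mathbf EB\rangle$. Set $\mathrm{var}(A)=\mathrm{cov}(A,A)$ and $\mathrm{cor}(A,B)=\mathrm{cov}(A,B)/\sqrt{\mathrm{var}(A)\mathrm{var}(B)}$.

**Definition 1.** *A $(\rho,\nu)$-weak correlator for a family $\mathcal F$, with sample size $m$, maps lists of $m$ labeled examples to functions $h:\mathcal X\to\mathbb R^k$. Whenever the examples are i.i.d. from a distribution whose regression function $f$ lies in $\mathcal F$ and has $\mathrm{var}(f(X))\ge\nu$, the output must satisfy $\mathrm{cor}(h(X),f(X))\ge\rho$ with probability at least $3/4$.*

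**Definition 2.** *A booster is given the numerical parameters, i.i.d. examples, and oracle access to a weak correlator. In each call it submits any list in $(\mathcal X\times\mathcal Y)^m$ and receives the resulting function. It must succeed for every family $\mathcal F$, every weak correlator for $\mathcal F$, and every distribution with $f\in\mathcal F$.*

Some limit on the number of examples is needed, or the booster could estimate $f$ point by point. In the lower bounds, $\mathcal X=\{0,1\}^d$ and the booster may draw $2^{d/3}$ examples. It has unlimited time, receives the full table of each hypothesis, and may output any function. In the upper bounds, running time is polynomial in $m$, $1/\rho$, $1/\epsilon$ and, for Theorem 2, $1/\beta$. Calls and evaluations of hypotheses count as single steps.

Here is the informal reason for the exponent three. Suppose the booster's best estimate of $f(x)$ is $\mu(x)$, with residual standard deviation $\sigma$. If it submits a distribution on which $\mu$ varies by more than about $\rho\sigma$, the weak correlator can return $\mu$, and the booster learns nothing. A useful call must therefore concentrate on one narrow level set of $\mu$. The answer need only split that set into two halves whose estimates differ by about $\rho\sigma$.

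The booster is thus moving mass on a line by repeatedly choosing one site and splitting its mass between the neighbors. Moving a constant fraction of the mass a distance of $K$ sites in this way takes order $K^3$ moves. The same fact explains why an overhang of $K$ requires order $K^3$ bricks. Here $K\approx1/\rho$, and the work must be repeated in about $\epsilon^{-1/2}$ separate ranges of values.

The proof must deal with two things that this sketch ignores. The booster can use labels to filter and relabel its examples. Also, the weak correlator has no memory, so it must infer from a single list which answers would reveal little.

## 3 The boosting algorithm

Let $\mathrm{clip}$ denote projection onto $[0,1]^k$, and set
$$\theta=\rho^2/4,\qquad \sigma_t^2=k(1-\theta)^t,\qquad \Delta_t=\sigma_t\sqrt{\theta/k},\qquad \zeta=\theta\epsilon/16 .$$
Let $R$ be the first $t$ with $\sigma_t^2\le\epsilon/4$. The algorithm is shown in Figure 1. The sample sizes $n$ and $m'$ are chosen in the proof.

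> Let $H_0:=0$. For $t:=0,1,\dots,R-1$:
>
> 1. **Merge.** Tile $\mathbb R^k$ with cubes of side $\Delta_t$, shifted uniformly at random. The *leaves* are the preimages under $H_t$ of the cubes that meet $[0,1]^k$.
> 2. **Call.** Draw $n$ fresh examples. In each leaf $\ell$ that receives at least $m+m'$ of them, run the weak correlator on the first $m$ to get $h_\ell$.
> 3. **Fit.** On each such leaf, let $H_{t+1}:=\mathrm{clip}(b+ah_\ell)$, where $a\in\mathbb R$ and $b\in\mathbb R^k$ minimize squared error on the next $m'$ examples. Elsewhere let $H_{t+1}:=0$.
>
> Return $H_R$.

Figure 1: The optimal correlation booster.

*Proof of Theorem 1(a).* We show by induction that $\mathbf E\,\xi(H_t)\le\sigma_t^2$. This is clear for $t=0$.

Let $w_\ell$ be the probability of leaf $\ell$, and $v_\ell$ the variance of $f$ on it. For each $x$, the center of the cube containing $H_t(x)$ is $H_t(x)$ plus a uniform vector in $[-\Delta_t/2,\Delta_t/2]^k$. The center is constant on each leaf, so averaging over the shift gives
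$$\mathbf E\sum_\ell w_\ell v_\ell\le \xi(H_t)+k\Delta_t^2/12=\xi(H_t)+\theta\sigma_t^2/12 .$$

The class used in Step 3 contains the constants, which achieve error $v_\ell$. If $v_\ell\ge\nu$ and the call succeeds, the best function $b+ah_\ell$ has error at most $(1-\rho^2)v_\ell$, and clipping does not increase it. Each coordinate of the class has pseudo-dimension at most two. Least squares with $m'=\mathrm{poly}(k/\zeta)$ therefore has expected excess error at most $\zeta$ (Haussler, 1992). In all cases, the expected error on a leaf with enough examples is at most
$$(1-3\theta)v_\ell+3\theta\nu+\zeta .$$

If there are $M$ leaves, the expected total weight of those with too few examples is at most $M(m+m')/(n+1)$, by exchangeability. Choose $n$ so that this is at most $\zeta/k$. These leaves then contribute at most $\zeta$ to the expected error. Since $\nu=\epsilon/12$ and $\sigma_t^2>\epsilon/4$,
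$$\mathbf E\,\xi(H_{t+1})\le(1-3\theta)\sigma_t^2+\theta\sigma_t^2/12+3\theta\nu+2\zeta\le(1-\theta)\sigma_t^2 .$$
This completes the induction. Markov's inequality gives $\xi(H_R)\le\epsilon$ with probability at least $3/4$.

Since $\Delta_t\le1/2$, round $t$ makes at most $(2/\Delta_t)^k$ calls. We have $\Delta_{R-1}\ge\rho\sqrt{\epsilon/k}/4$. Going backwards from the last round, these bounds decrease geometrically with ratio at most $1-\theta/2$. Their sum is at most $(2/\theta)(8\sqrt k/(\rho\sqrt\epsilon))^k$. $\square$

**Runtime:** The objective in Step 3 is a convex quadratic on each cell of an arrangement of $2km'$ hyperplanes in $\mathbb R^{k+1}$. It can therefore be minimized in polynomial time for fixed $k$. A prediction evaluates at most one weak hypothesis per round, so the number of evaluations matches AdaBoost's.

## 4 Lower bound analysis

We prove the following statement, which implies Theorem 1(b).

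**Theorem 3.** *Let $\mathcal Y=\{0,e_1,\dots,e_k\}$ and $\nu>0$. Suppose that*
$$K=\left\lfloor\frac1{12\rho\sqrt k}\right\rfloor\ge3\qquad\text{and}\qquad B=\left\lfloor\frac1{100k^2\sqrt\epsilon}\right\rfloor\ge1 .$$
*There is an $m$ such that, for all large $d$, there is a random choice of a family $\mathcal F$ on $\{0,1\}^d$, a target $f\in\mathcal F$, and a deterministic $(\rho,\nu)$-weak correlator for $\mathcal F$ with sample size $m$, with the following property. When $X$ is uniform, every booster making at most $(B(K-1))^kK^2/(128k^2)$ calls has $\xi(H)>\epsilon$ with probability at least $0.99$.*

Allowing the booster to submit labels in the convex hull of $\mathcal Y$ makes no difference. The weak correlator can round them at random, and the booster could have done this rounding itself.

### 4.1 A hidden random walk

The *sites* are the points of $\{0,1,\dots,KB\}^k$. A site is *dead* if one of its coordinates is a multiple of $K$, and *live* otherwise. There are $V=(B(K-1))^k$ live sites.

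A walk $S_0,S_1,\dots$ starts at a uniformly random live site. At each step it stays in place with probability $1/2$, and otherwise moves to one of its $2k$ neighbors at random. It is a martingale, and each step has expected squared length $1/2$. Let $\bar L$ be the expected time to reach a dead site.

A union bound over coordinates shows that at least a quarter of the live sites are at distance at least $K/(4k)$ from every dead site. Since $\bar L/2$ is the expected squared displacement on reaching a dead site,
$$\bar L\ge K^2/(32k^2). \tag{1}$$

Let $T=\lfloor V\bar L/4\rfloor$. By (1), it suffices to consider boosters that make exactly $T$ calls. End the walk at the first dead site or at time $N$, whichever comes first, and call this time $L$. We choose $N\ge T+K$ large enough that $\mathbf EL\ge3\bar L/4$. Let $\Omega$ be the finite set of possible trajectories and $P$ their distribution.

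Assign an independent trajectory $\omega_x\sim P$ to each $x\in\{0,1\}^d$. The target is
$$f(x)=\phi(S_L(\omega_x)),\qquad\text{where}\quad \phi(s)=\frac1{4k}\left(\mathbf 1+\frac{s}{KB}\right).$$
The label is $e_i$ with probability $f_i(x)$, and is $0$ otherwise. Write $P(y\mid s)$ for the probability of label $y$ when the final site is $s$. It is positive and affine in $s$, and it varies by a factor of at most two as $s$ ranges over the sites.

The family $\mathcal F$ consists of the functions $x\mapsto u(S_L(\omega_x))$ for *admissible* $u$. For $k=1$, every nondecreasing map from sites to $[0,1]$ is admissible. For $k\ge2$, only $u=\phi$ is admissible.

We describe the booster's knowledge by a stopping time $\tau\le L$. The *nodes* of $\tau$ are the possible prefixes $(S_0,\dots,S_\tau)$, and we identify each node with the set of trajectories that extend it. A *move* selects some nodes that all end at the same live site, before time $N$, and extends $\tau$ by one step on those nodes.

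**Lemma 1.** *If $\tau$ is obtained from the stopping time $0$ by at most $V\bar L/4$ moves, then $\mathbf E\|S_L-S_\tau\|^2\ge\bar L/8$.*

*Proof.* Let $Q$ be the transition matrix restricted to the live sites. It is symmetric, and $G=(I-Q)^{-1}=\sum_jQ^j$ has nonnegative entries. For the current stopping time, let $a(v)=\mathbf P[S_\tau=v]$ for live $v$, and consider the energy $a^\top Ga\ge0$. Its initial value is $\mathbf 1^\top G\mathbf 1/V^2=\bar L/V$.

Suppose a move at site $v$ selects nodes of total probability $w\le a(v)$. Then $\mathbf E\tau$ increases by $w$, and $a$ becomes $a-w(I-Q)\mathbf 1_v$. The energy changes by
$$-2wa(v)+w^2(1-Q_{vv})\le-w^2 .$$
Hence $\sum w^2\le\bar L/V$, where the sum is over all moves. By Cauchy–Schwarz, $\mathbf E\tau=\sum w\le\bar L/2$. Finally, $\mathbf E\|S_L-S_\tau\|^2=\frac12\mathbf E[L-\tau]\ge\bar L/8$. $\square$

### 4.2 One move answers any query

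Let $\mathcal M$ be the compact set of nonnegative measures on $\Omega\times\mathcal Y$ with mass at most one, under the $\ell_1$ distance. For $D\in\mathcal M$, let $D(\omega)$ be the mass of $\omega$ and $f_D(\omega)$ its mean label (zero if the mass is zero). For $h:\Omega\to[0,1]^k$, define
$$\mathrm{err}_D(h)=\sum_\omega D(\omega)\|h(\omega)-f_D(\omega)\|^2,\qquad \mathrm{var}(D)=\min_{h\text{ constant}}\mathrm{err}_D(h).$$
Each summand is continuous where $D(\omega)>0$ and is bounded by $kD(\omega)$. So $\mathrm{err}_D(h)$ is uniformly continuous in $(D,h)$.

Let $\mathcal R$ be the set of $D\in\mathcal M$ such that, for some admissible $u$, we have $f_D=u(S_L)$ on all trajectories of positive mass. These are the queries that the weak correlator is obliged to answer.

Let $\mathcal N_\tau$ be the set of $D\in\mathcal M$ such that, on each node $p$ of $\tau$,
$$D(\omega,y')=P(\omega)\sum_{y}P(y\mid S_L(\omega))\,\kappa_p(y,y') \tag{2}$$
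for some nonnegative matrix $\kappa_p$. These are the queries that can be produced by filtering and relabeling examples according to their nodes and their original labels.

All these sets are closed and contain the zero measure, and $\mathcal N_L=\mathcal M$. Every node of $\min(\tau,\tau')$ is a node of $\tau$ or of $\tau'$, so
$$\mathcal N_\tau\cap\mathcal N_{\tau'}\subseteq\mathcal N_{\min(\tau,\tau')} . \tag{3}$$
For a set $U$ of live sites, let $\tau^U=\tau+\mathbf I[S_\tau\in U]$.

**Lemma 2.** *Let $\tau\le T$ and $D\in\mathcal R\cap\mathcal N_\tau$. There is a set $U$ of at most one live site, and a function $h:\Omega\to[0,1]^k$ that is constant on each node of $\tau^U$, such that $\mathrm{err}_D(h)\le(1-2\rho^2)\,\mathrm{var}(D)$.*

*Proof.* We may assume that $D$ has mass one. Let $f_D=u(S_L)$ with $u$ admissible. Consider a node $p$ of positive mass that ends at a live site $v$, and define
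$$A(s)=\sum_{y,y'}P(y\mid s)\kappa_p(y,y'),\qquad C(s)=\sum_{y,y'}P(y\mid s)\kappa_p(y,y')\,y' .$$
Both functions are affine. Moreover, $A$ is positive and varies by a factor of at most two.

By (2), $u(s)=C(s)/A(s)$ at every site $s$ where a continuation of $p$ can end. The walk can stay in place until time $N$, so these sites include $v$ and its neighbors. For $k=1$ they include the whole closed interval between the two dead sites around $v$.

Because $S$ is a martingale under $P$, the mean label on $p$ under $D$ is
$$\frac{\mathbf E_P[C(S_L)\mid p]}{\mathbf E_P[A(S_L)\mid p]}=\frac{C(v)}{A(v)}=u(v).$$
Likewise, the mean label given $p$ and a next step to $s$ is $u(s)$. The probability of that step under $D$ is its probability under $P$ multiplied by $A(s)/A(v)$. In particular, the walk still stays in place with probability $1/2$.

A node that ends at a dead site is a single trajectory. It follows that, for any $U$, the function $h=u(S_{\tau^U})$ is the conditional expectation of $f_D$ given the node of $\tau^U$. Thus
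$$\mathrm{var}(D)=\mathrm{var}_D(h)+\mathrm{err}_D(h). \tag{4}$$

Let $g_v=\min_{s\ne v}\|u(s)-u(v)\|$, where $s$ ranges over all sites, and let
$$\Gamma=\sum_{v\text{ live}}D[S_\tau=v]\,g_v^2 .$$
We compare both terms on the right of (4) with $\Gamma$.

First consider the values of $u$ at the sites reachable from $p$. For $k\ge2$ their diameter is at most $\sqrt k\,Kg_v$. For $k=1$, the increment $u(s+1)-u(s)$ on the interval is a constant divided by $A(s)A(s+1)$. The increments therefore differ by a factor of at most four. By monotonicity, $g_v$ is one of them, so the diameter is at most $4Kg_v$. In either case,
$$\mathrm{err}_D(h)\le16kK^2\,\Gamma .$$

Next, the open balls of radius $g_v/2$ around the points $u(v)$ are disjoint. So the overall mean label lies in at most one of them. Let $U$ consist of the corresponding live site, if there is one.

A node ending at a live $v\notin U$ contributes at least $g_v^2/4$ per unit mass to $\mathrm{var}_D(h)$. On a node ending at $v\in U$, the value of $h$ is $u(v)$ with probability $1/2$ and otherwise is at distance at least $g_v$ from $u(v)$. Its conditional variance is therefore at least $g_v^2/4$. Hence $\mathrm{var}_D(h)\ge\Gamma/4$.

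Now (4) gives $\mathrm{var}(D)\le65kK^2\,\mathrm{var}_D(h)$. The lemma follows from (4) and $65kK^2\le1/(2\rho^2)$. $\square$

### 4.3 A weak correlator without memory

The weak correlator is not told the booster's stopping time. It will use the earliest stopping time that explains its input.

Choose $\delta'>0$ so that moving $D$ by $2\delta'$ changes $\mathrm{err}_D(h)$ by at most $\rho^2\nu/3$, for every $h$. Then choose $\delta\in(0,\delta']$ with the following property. For any collection of the sets $\mathcal R$ and $\mathcal N_\tau$, a measure in $\mathcal M$ within $\delta$ of each set is within $\delta'$ of their intersection. Such a $\delta$ exists by compactness, since there are finitely many collections.

The weak correlator is shown in Figure 2. It knows the assignment $x\mapsto\omega_x$. Its choices in Step 3 are made by a fixed rule that depends only on $\hat D$.

> Input: a list of $m$ labeled points.
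>
> 1. Call a point *heavy* if it occurs more than $\sqrt m$ times. Form $\hat D\in\mathcal M$ by placing mass $1/m$ at $(\omega_x,y)$ for each entry $(x,y)$ whose point is not heavy.
> 2. Let $\tau_*$ be the pointwise minimum of all $\tau$ for which $\hat D$ is within $\delta$ of $\mathcal N_\tau$.
> 3. If $\hat D$ is farther than $\delta$ from $\mathcal R$, let $h_*:=0$. Otherwise choose $D_*\in\mathcal R\cap\mathcal N_{\tau_*}$ within $\delta'$ of $\hat D$, and:
>    - (a) if $\tau_*\le T$ everywhere, take $U$ and $h_*$ from Lemma 2, applied to $\tau_*$ and $D_*$;
>    - (b) if not, let $h_*:=f_{D_*}$.
> 4. Return the function that equals the average submitted label at each heavy point, and $h_*(\omega_x)$ at every other point $x$.

Figure 2: The weak correlator used in the lower bound. The measure $D_*$ exists by (3) and the choice of $\delta$.

**Lemma 3.** *For all sufficiently large $m$, regardless of $d$ and of the assignment $x\mapsto\omega_x$, Figure 2 is a $(\rho,\nu)$-weak correlator for $\mathcal F$.*

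*Proof.* Suppose the list is i.i.d. from a distribution with regression function $f'\in\mathcal F$ and $\mathrm{var}(f')\ge\nu$. Below, $o(1)$ refers to $m\to\infty$ and is uniform over all such distributions.

The subsets of $\mathcal X\times\mathcal Y$ with at most $(k+1)\sqrt m$ elements form a class of VC dimension $o(m)$. By uniform convergence (Vapnik and Chervonenkis, 1971), with probability $1-o(1)$ their empirical and true probabilities all differ by $o(1)$. The same holds for the finitely many events determined by $(\omega_X,Y)$.

There are at most $\sqrt m$ heavy points. The empirical and true measures on labeled heavy points are therefore $o(1)$ apart in $\ell_1$. This has two consequences. The heavy points contribute $o(1)$ to the squared error of the output $h$. Also, $\hat D$ is within $\delta$ of the true law $D$ of $(\omega_X,Y)$ restricted to the other points.

We have $D\in\mathcal R$, so $D_*$ is chosen and lies within $2\delta'$ of $D$. In both cases of Step 3, $\mathrm{err}_{D_*}(h_*)\le(1-2\rho^2)\mathrm{var}(D_*)$. Since $\mathrm{var}(D)\le\mathrm{var}(f')$,
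$$\mathbf E\|h-f'\|^2\le(1-2\rho^2)\mathrm{var}(f')+\tfrac23\rho^2\nu+o(1)\le(1-\rho^2)\mathrm{var}(f').$$
The left side is at least $\mathrm{var}(h)-2\,\mathrm{cov}(h,f')+\mathrm{var}(f')$. Hence
$$2\,\mathrm{cov}(h,f')\ge\mathrm{var}(h)+\rho^2\mathrm{var}(f')\ge2\rho\sqrt{\mathrm{var}(h)\mathrm{var}(f')} .$$
The covariance is positive, so $h$ is not constant, and $\mathrm{cor}(h,f')\ge\rho$. $\square$

### 4.4 Proof of Theorem 3

With probability at least $1-2^{-d/3}$, the booster never draws the same point twice. At this cost, we may draw one label $Y_x$ for every point $x$ and hand all these labels to the booster, which can then simulate its own examples. Fix the booster's random coins.

A *transcript* is a sequence of at most $T$ possible values of $\hat D$. There are at most $(T+1)(m+1)^{T(k+1)|\Omega|}$ transcripts. This number is polynomial in $m$ and independent of $d$.

Each value of $\hat D$ determines a function $h_*$, together with a stopping time on whose nodes $h_*$ is constant. This stopping time is $0$ if $\hat D$ is far from $\mathcal R$, is $\tau_*^U$ in case 3(a), and is $L$ in case 3(b). Associate with each transcript the maximum of these stopping times.

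Fix a transcript, with associated stopping time $\tau$. Imagine running the booster with the functions $h_*$ dictated by this transcript, whether or not they are the true ones. Everything it sees is then determined by the labels $Y_x$ and the $\tau$-nodes $p_x$ of the points. Conditioned on these, the trajectories are independent, with laws $P(\,\cdot\mid p_x,Y_x)$. We draw two conclusions.

*The next query.* Suppose the transcript has fewer than $T$ entries. The booster's next list is fixed by the conditioning. By Bayes' rule, the conditional expectation of the resulting $\hat D$ has the form (2), so it lies in $\mathcal N_\tau$. Each point contributes weight at most $m^{-1/2}$ to $\hat D$, so the squared weights sum to at most $m^{-1/2}$. By Hoeffding's inequality,
$$\hat D\text{ is within }\delta\text{ of }\mathcal N_\tau, \tag{5}$$
except with probability $e^{-\Omega(\sqrt m)}$. The implied constant does not depend on $m$ or $d$.

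*The output.* Suppose the transcript has $T$ entries. Then the output $H$ is fixed by the conditioning. Label probabilities vary by a factor of at most two, so $P(\omega\mid p,y)\ge\frac12P(\omega\mid p)$. The conditional expectation of $\|H(x)-f(x)\|^2$ is therefore at least $\frac12\mathrm{var}_P(\phi(S_L)\mid p_x)$. Apply Hoeffding's inequality to the average over $x$, first conditionally and then over the independent nodes $p_x$. As $d\to\infty$, with probability $1-o(1)$,
$$\xi(H)\ge\tfrac12\,\mathbf E\|\phi(S_L)-\phi(S_\tau)\|^2-o(1). \tag{6}$$

Take $m$ large and then $d$ large. By a union bound, with probability at least $0.995$, statements (5) and (6) hold for all transcripts at once. In particular, they hold along the real run.

Let $\tau_t$ be the stopping time associated with the first $t$ real calls, so that $\tau_0=0$. We claim that each call changes it by at most one move. Suppose this holds for the first $t-1$ calls, so that $\tau_{t-1}\le t-1$. By (5), $\tau_{t-1}$ is one of the stopping times considered in Step 2 of call $t$. Hence $\tau_*\le\tau_{t-1}$, and case 3(b) does not occur. Either $\tau_t=\tau_{t-1}$, or
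$$\tau_t=\max(\tau_{t-1},\tau_*^U)=\tau_{t-1}+\mathbf I\big[\tau_*=\tau_{t-1}\text{ and }S_{\tau_{t-1}}\in U\big].$$
The event in brackets is a union of nodes of $\tau_{t-1}$, and $|U|\le1$. This proves the claim.

Lemma 1, (1) and (6) now give
$$\xi(H)\ge\frac{\bar L}{16\,(4kKB)^2}-o(1)\ge\frac1{8192\,k^4B^2}-o(1)>\epsilon . \qquad\square$$

## 5 Boosting with classification noise

In Lemma 2, filtering by labels could not shift the mean label of one node relative to another without leaving the family. When the target has only two values, a small shift is possible. We first use this freedom, and then show that it cannot be used further.

### 5.1 AdaBoost, one window at a time

In this subsection, concepts and labels take the values $\pm1$, so that $\mathbf E[Y\mid X=x]=\beta c(x)$.

**Lemma 4.** *Let $t:\mathcal X\to[-\beta/2,\beta/2]$ be a known function. The examples can be filtered and relabeled, with constant acceptance probability, so that the input distribution is reweighted by $e^{-c(x)t(x)}$ and the new label has mean exactly $(\beta/4)c(x)$.*

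*Proof.* Let $w=\cosh t-(Y/\beta)\sinh t$. Since $1\le\cosh t\le1.13$ and $|\sinh t|\le0.53\beta$, we have $0.47\le w\le1.66$. Accept the example with probability $w/2$. Give it a new label in $\{-1,1\}$ with mean
$$z=\frac{Y\cosh t-\beta\sinh t}{4w}.$$
This is possible because $|z|\le1.66/1.88<1$. Then
$$\mathbf E[w\mid x]=e^{-ct},\qquad \mathbf E[wz\mid x]=\tfrac\beta4(c\cosh t-\sinh t)=\tfrac\beta4\,c\,e^{-ct}. \qquad\square$$

*Proof of Theorem 2(a).* For the second bound, run Figure 1 with accuracy $\epsilon/4$ to estimate the indicator of $c=1$, and round the result. Use the original labels in the calls, and the unbiased labels $(1+Y/\beta)/2$ in the fitting step. This increases the sample size by a factor of $\mathrm{poly}(1/\beta)$ and leaves the number of calls unchanged.

For the first bound, maintain a score $F$, initially zero, and consider the loss $\mathbf E\,e^{-cF}$. Let $\Lambda=\ln(2/\epsilon)$, and call $x$ *active* if $|F(x)|\le\Lambda$. Only active points are updated. Divide $[-\Lambda,\Lambda]$ into $W=\lceil2\Lambda/\beta\rceil$ equal intervals, and call their preimages under $F$ *windows*. We describe the algorithm with exact expectations, and discuss estimation at the end.

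While the loss on active points exceeds $\epsilon/2$, take the window with the largest loss. Let $Z_+$ and $Z_-$ be the contributions to its loss from $c=1$ and $c=-1$. If one is at least four times the other, adding $\pm\ln2$ to $F$ on the window multiplies its loss by at most $4/5$.

Otherwise, let $F_0$ be the center of the window's interval. Apply Lemma 4 on the window with $t=F-F_0$, and let $q$ be the probability of $c=1$ under the resulting distribution. Then $q/(1-q)=e^{2F_0}Z_+/Z_-$, so $q(1-q)\ge\epsilon^2/64$. With labels coded in $\{0,1\}$, the new regression function lies in $\mathcal F_{\mathcal C}$ and has variance at least $\beta^2\epsilon^2/1024$.

Call the weak correlator on this distribution. Fit $\pi=\mathrm{clip}(b+ah)$ to the indicator of $c=1$, again using unbiased labels. Repeat until
$$\mathbf E\big(\pi-\mathbf I[c=1]\big)^2\le(1-\rho^2/2)\,q(1-q), \tag{7}$$
which takes a constant number of calls in expectation.

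Let $g=(\pi-q)/2$, and let $\mathbf E_\pm$ denote expectation under the filtered distribution given $c=\pm1$. Expand (7) and use $\mathbf Eg^2\ge q(1-q)(\mathbf E_+g^2+\mathbf E_-g^2)$. This gives
$$\mathbf E_+g-\mathbf E_-g-\mathbf E_+g^2-\mathbf E_-g^2\ge\rho^2/8 .$$
Add $g+\frac12\ln(Z_+/Z_-)$ to $F$ on the window. Since $e^s\le1+s+s^2$ for $|s|\le1$, the loss on these points becomes
$$\sqrt{Z_+Z_-}\,\big(\mathbf E_+e^{-g}+\mathbf E_-e^{g}\big)\le(Z_++Z_-)(1-\rho^2/16).$$

Each iteration thus multiplies the active loss by at most $1-\rho^2/(16W)$. The algorithm stops after $O(W\rho^{-2}\log(2/\epsilon))$ iterations and outputs the sign of $F$. Misclassified active points have probability at most $\epsilon/2$. The total loss never exceeds one, so misclassified inactive points have probability at most $e^{-\Lambda}=\epsilon/2$.

Finally, every quantity used above is determined by expectations of polynomially bounded functions of $(X,c(X))$. Such a function is affine in $c(X)$, so substituting $Y/\beta$ for $c(X)$ gives an unbiased estimate. All denominators, and the probability of the chosen window, are at least inverse polynomial. Estimates of inverse polynomial accuracy therefore change only the constants, and the stated value of $\nu$ leaves room for this. The filter in Lemma 4 involves no estimates, so each call receives exactly valid examples. Markov's inequality bounds the total number of calls. $\square$

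### 5.2 The matching lower bound

*Proof of Theorem 2(b).* Use the construction of Section 4 with $k=B=1$. Then $V=K-1$ and $\bar L=K(K+1)/3$. Append to each trajectory a last bit $c$, equal to $1$ with probability $S_L/K$, and let stopping times run up to and including this bit. At a dead site the bit is already determined.

The label is $c$ flipped with probability $\eta$, and these label probabilities replace $P(y\mid S_L)$ in (2). Since $\beta\le1/3$, they still vary by a factor of at most two. Let $\mathcal F$ consist of all nondecreasing functions of $c$, which covers every noise rate.

We show that Lemma 2 holds with $|U|\le J=\lfloor4\beta K+3\rfloor$. Take $D\in\mathcal R\cap\mathcal N_\tau$ of mass one. Because $f_D$ is an affine function of $c$, it suffices to prove the conclusion with $c$ in place of $f_D$.

On a node $p$ that ends at a live site, (2) multiplies the odds of $c=1$ by a factor $r$ between $(1-\beta)/(1+\beta)$ and its reciprocal. Thus $1/2\le r\le2$ and $|r-1|\le3\beta$. Given $p$, or a one-step extension of $p$, with current site $s$, the probability of $c=1$ under $D$ is $\pi_r(s/K)$, where
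$$\pi_r(z)=\frac{rz}{1+(r-1)z}.$$
On $[0,1]$ we have $|\pi_r(z)-z|\le2\beta$ and $\pi_r'(z)\ge1/2$.

Let $\bar c$ be the mean of $c$ under $D$. Let $U$ be the set of live sites $v$ with $|v/K-\bar c|\le2\beta+1/K$, so that $|U|\le J$. Let $h$ be the conditional mean of $c$ given the node of $\tau^U$.

On a node ending at a live site outside $U$, we have $|h-\bar c|\ge1/K$. On a node ending in $U$, the walk stays in place with probability $1/2$, as before, and any other step changes the conditional mean by at least $1/(2K)$. The conditional variance of $h$ there is at least $1/(16K^2)$.

If $\lambda$ is the mass of the nodes ending at live sites, then $\mathrm{var}_D(h)\ge\lambda/(16K^2)$, whereas $\mathbf E_D(h-c)^2\le\lambda/4$. Hence $\mathrm{var}_D(c)\le5K^2\,\mathrm{var}_D(h)$, which gives the conclusion of Lemma 2.

Sections 4.3 and 4.4 now apply with $T=\lfloor V\bar L/(4J)\rfloor$, each call being at most $J$ moves. After $T$ calls, with probability at least $0.99$, the output classifier satisfies
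$$\mathbf P[H\ne c]=\mathbf E(H-c)^2\ge\frac{\mathbf E(S_L-S_\tau)^2}{2K^2}-o(1)\ge\frac{\bar L}{16K^2}-o(1)>\frac1{50}.$$
Finally, $T=\Omega(K^3/(\beta K+1))=\Omega(\rho^{-2}\min\{1/\beta,1/\rho\})$. $\square$

## 6 Conclusions

The worst-case cost of boosting a weak correlator is $\rho^{-2}$ times the number of cubes of side $\rho\sqrt\epsilon$ needed to cover the space of predictions. The first factor is familiar from classification. The second shows that the separate treatment of level sets in a regression graph reflects a cost that every general booster must pay. For a two-valued target, the labels allow nearby level sets to share a call, and Theorem 2 measures how much this saves.

Like Freund's lower bound, ours concern boosters that use the weak learner as a black box. They do not exclude faster methods for particular families, such as generalized additive models. The sample size of the weak correlator in Figure 2 is independent of the dimension, but it is very large as a function of $\rho$, $\epsilon$ and $\nu$. We leave open whether it can be made polynomial. The optimal dependence on $\epsilon$ in Theorem 2 also remains open.
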